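# Charge quantization across a weak link between Calogero–Sutherland wires: the Kane–Fisher insulator for all β > 2

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ spinless fermions in two Calogero–Sutherland wires joined by a tunnel contact of amplitude $\tau$. The ground state of an isolated wire is a Jacobi $\beta$ ensemble. The interaction vanishes at $\beta=2$ and is repulsive for $\beta>2$. For every $\beta>2$ and for $\tau$ small, independently of $N$, we prove that the contact is insulating. The charge that crosses it in an imaginary time $t\le N^{\beta/2-\varepsilon}$ has all its moments bounded uniformly in $N$, and the Kubo conductance vanishes. For all gate charges in a window of width $2\sqrt N$, apart from a fraction $O(N^{1-\beta/2+\varepsilon})$, the number of fermions in one wire has bounded cumulants of every order from the second on. At $\beta=2$ its variance grows at least like $\log N$ for every $\tau>0$. The threshold and the exponents are those predicted by Kane and Fisher, and we obtain the exponents as one-sided bounds. The proof uses neither bosonization nor an expansion in the interaction. Attractive interactions and strong contacts are not treated.

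## 1 Introduction

### 1.1 Overview

In the ground state of a one-dimensional Fermi gas, the number of particles on one side of a point fluctuates logarithmically. For trapped fermions with inverse-square interactions, Smith, Le Doussal, Majumdar and Schehr [1] used a mapping to random matrices to predict a variance $(\beta\pi^2)^{-1}\log N+O(1)$, together with higher cumulants that do not depend on the smooth trap. They related the prefactor to the Luttinger parameter $K=2/\beta$. Their formulas have since been proved on the circle [2], and corresponding results hold for the Airy$_\beta$ process [3].

Suppose now that a microscopic obstacle sits at the point where the count begins. For free fermions the logarithm is only multiplied by the transmission coefficient [4, 5]. Kane and Fisher [6] predicted that interactions change this completely. Tunneling across a weak link has scaling dimension $1/K$, so any repulsion should make the link opaque at low energy. The logarithm should then disappear.

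This prediction comes from bosonization and the renormalization group, which reduce the problem to a dissipative particle in a periodic potential [7]. It is supported by the Bethe ansatz for the effective field theory [8] and by resummation at weak interaction [9]. Related transitions are proved for classical chains with explicit $1/r^2$ couplings [10–14]. In a microscopic Fermi gas, however, the wires are not Gaussian and the weight of a history of tunneling events is not explicit. We know of no earlier proof covering all repulsive couplings of such a gas.

We give one for wires taken from the list in [1]. The main step is to show that the transferred charge is dominated by the Gaussian field of a perfect wire, with an asymptotically exact constant. For $K<1$, an integer-valued process that obeys this bound and seldom jumps must be pinned.

### 1.2 Model

Let $N\ge4$, $L=N/2$ and $g=\beta/2\ge1$. There are two wires, labelled $\pm$. Each is a copy of $[0,\pi L]$, with the contact at $x=0$. A wire holding $n$ fermions at $x_1<\dots<x_n$ has the Hamiltonian

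$$
H_n=-\frac12\sum_j\partial_j^2+\frac{g(g-1)}{4L^2}\sum_{i<j}\left[\frac1{\sin^2\frac{\theta_i-\theta_j}2}+\frac1{\sin^2\frac{\theta_i+\theta_j}2}\right],\qquad \theta_j=\frac{x_j}L, \tag{1}
$$

with Neumann conditions at both ends. This is the Jacobi model in Table 1 of [1] with $\gamma_1=\gamma_2=-1/2$, also known as the Sutherland model of type $D_n$ [15]. Its ground state and energy are

$$
\Phi_n\propto\prod_{i<j}(\cos\theta_i-\cos\theta_j)^g,\qquad e_n=\frac{g^2\,n(n-1)(2n-1)}{12L^2}. \tag{2}
$$

The wires share the particles, $n_++n_-=N$, and we study the charge

$$Q=n_+-L=L-n_-.$$

By (2), $e_{n_+}+e_{n_-}=\mathrm{const}+c_NQ^2$ with $c_N=2g^2(N-1)/N^2$. We add tunneling and a gate voltage, parametrized by a real gate charge $q$:

$$
H=H_{n_+}+H_{n_-}-2c_NqQ-\tau\left[\psi_+^\dagger(0)\psi_-(0)+\psi_-^\dagger(0)\psi_+(0)\right]+\mathrm{const}. \tag{3}
$$

The precise definition is by quadratic forms. A wave function $\Psi(X;Y)$, which we take real, depends on ordered configurations $X$ and $Y$ of the two wires. The core consists of smooth functions that vanish near collisions. Put $A_j=\partial_j-\partial_j\log\Phi_n$ for each particle of a wire holding $n$ particles, and

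$$
\mathcal D(\Psi)=\frac12\sum_{j=1}^N\|A_j\Psi\|^2,\qquad \mathcal K(\Psi)=\mathcal D(\Psi)+c_N\|(Q-q)\Psi\|^2,
$$

$$
T(\Psi)=2\sum_{|X|+|Y|=N-1}\int\Psi(0\cup X;Y)\,\Psi(X;0\cup Y)\,dX\,dY,\qquad H=\mathcal K-\tau T. \tag{4}
$$

Tunneling preserves the order of the particles along the joined wires, so no fermionic sign appears.

The form domain of $\mathcal K$ embeds in $H^1$. By the trace theorem, $H$ is therefore self-adjoint with compact resolvent. Replacing $\Psi$ by $|\Psi|$ does not raise the energy, so $e^{-tH}$ preserves positivity. For $\tau>0$ the contact connects all charge sectors, and the ground state $\Psi_0$ is unique and positive. We call its energy $E$.

The charge in imaginary time is the stationary process $Q(t)$ defined, for $t_1\le\dots\le t_m$, by

$$
\mathbb E\prod_if_i(Q(t_i))=\big(\Psi_0,\;f_1(Q)\,e^{-(t_2-t_1)(H-E)}f_2(Q)\cdots f_m(Q)\,\Psi_0\big).
$$

It is continuous in probability, and we fix a measurable version.

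### 1.3 Outline and main results

**Theorem 1 (transferred charge).** Let $\beta>2$ and $0<\varepsilon<\beta/2-1$. There are $\tau_0,c>0$ and constants $C_p$, depending only on $\beta$ and $\varepsilon$ (and on $p$ for $C_p$), with the following property. For $0<\tau\le\tau_0$, $N\ge4$, $|q|\le\sqrt N$ and $p\ge1$,

$$
\mathbb E\,|Q(t)-Q(0)|^p\le C_p\,\tau^c\qquad\text{for all }0\le t\le N^{\beta/2-\varepsilon}. \tag{5}
$$

These times are longer than the time, of order $N$, that sound needs to cross a wire.

Let $S(d\omega)$ be the spectral measure of $H-E$ in the vector $(Q-\langle Q\rangle)\Psi_0$. By the Kubo formula, the dissipative conductance of the contact is the measure $\pi\omega S(d\omega)$.

**Corollary 2.** Under the assumptions of Theorem 1, with $\tau_0$ small enough:

(a) The charge transferred in real time satisfies $\|(e^{itH}Qe^{-itH}-Q)\Psi_0\|^2\le C\tau^c$ for $|t|\le N^{\beta/2-\varepsilon}$.

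(b) The dc conductance vanishes. Every vague limit $\mathcal G$ of $\pi\omega S(d\omega)$ as $N\to\infty$ satisfies $\mathcal G([0,\omega])=o(\omega)$ as $\omega\to0$.

(c) For odd $N$ and $q=0$, the two lowest eigenvalues of $H$ differ by at most $N^{-\beta/2+\varepsilon}$.

The next result concerns the counting statistics of the ground state itself.

**Theorem 3 (charge quantization).** Let $\beta>2$ and $0<\varepsilon<\beta/2-1$. There are $\tau_0,c,C>0$ and constants $C_p$ such that, for $0<\tau\le\tau_0$, $N\ge4$ and all $p\ge2$,

$$
\big\langle|Q-\langle Q\rangle|^p\big\rangle\le C_p(\tau^c+N^{-c}). \tag{6}
$$

This holds for every $q\in[-\sqrt N,\sqrt N]$ outside a set of relative measure at most $CN^{1-\beta/2+\varepsilon}$.

Some gate charges must be excluded from (6). For odd $N$ and $q=0$, for instance, symmetry forces a variance of at least $1/4$.

Both theorems fail at the threshold, as expected from [4, 5].

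**Proposition 4.** Let $\beta=2$ and $\tau>0$. There is $c_\tau>0$ such that, for large $N$ and all $|q|\le\sqrt N$, both $\operatorname{Var}Q$ and $\mathbb E(Q(N)-Q(0))^2$ are at least $c_\tau\log N$.

Section 2 bounds density fluctuations in terms of the energy. Section 3 shows that a weak contact does not change the compressibility. Section 4 turns this static fact into Gaussian domination of $Q(t)$. Section 5 contains the multiscale argument, where the condition $\beta>2$ enters. The main results are proved in Section 6, and Proposition 4 in Appendix A.

## 2 Density fluctuations in a state of given energy

In this section $\Psi$ is any normalized state in the form domain, $\langle\cdot\rangle$ is the average against $\Psi^2$, and $\mathcal K=\mathcal K(\Psi)$. Sums run over one wire. We assume $|q|\le\sqrt N$ throughout the paper. In Sections 2–4, constants depend only on $\beta$ unless indicated. Identities are checked on the core and extend by continuity.

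### 2.1 Test functions

For $r\ge1$ put $\eta=r/L$ and $\theta=x/L$, and define

$$
P_r(x)=\frac{\sinh\eta}{L(\cosh\eta-\cos\theta)}=\sum_{k\in\mathbb Z}\frac{2r}{r^2+(x+2\pi kL)^2},\qquad \xi_r(x)=\frac{\sin\theta}{L(\cosh\eta-\cos\theta)}. \tag{7}
$$

Let $\sigma=1/(L\sinh\eta)$ and $\bar\sigma=\coth(\eta/2)/L$. Then $\sigma\le\min(1/r,\bar\sigma)$ and

$$
\max(2/r,1/L)\le\bar\sigma\le 2/r+1/L,\qquad \int_r^\infty\sigma\bar\sigma\,dr'=\bar\sigma-1/L\le2/r. \tag{8}
$$

Direct computation gives, on $[0,\pi L]$,

$$
P'=-P\xi=\partial_r\xi,\qquad \xi'=P^2-\frac{\coth\eta}L\,P, \tag{9}
$$

$$
0<P\le\bar\sigma,\qquad 0\le\xi\le\sigma,\qquad \xi^2\le2\sigma P,\qquad|\xi'|\le\sigma P. \tag{10}
$$

We measure the density within distance $r$ of the contact by

$$
\mu_r=\sum_jP_r(x_j),\qquad \nu=n/L\in[0,2],\qquad m_r=\mu_r-\nu .
$$

Since $|q|\le\sqrt N$, we have $\langle(\nu-1)^2\rangle\le C(\mathcal K+1)/L$.

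For a vector field $\zeta$ on the wire, set

$$
G[\zeta]=\sum_j\Big[\zeta(x_j)\,\partial_j\log\Phi_n+\tfrac12\zeta'(x_j)\Big]=\frac gL\sum_{i<j}\frac{\zeta(x_j)\sin\theta_j-\zeta(x_i)\sin\theta_i}{\cos\theta_i-\cos\theta_j}+\frac12\sum_j\zeta'(x_j). \tag{11}
$$

If $\zeta$ vanishes at both ends and $\phi$ is a smooth function of the configuration, integration by parts gives

$$
\sum_j\int\phi\,\zeta(x_j)\,\Psi A_j\Psi=-\Big\langle\phi\,G[\zeta]+\frac12\sum_j\zeta(x_j)\,\partial_j\phi\Big\rangle. \tag{12}
$$

For $\zeta=\xi_r$, the pair $(i,j)$ contributes $g[P_r(x_i)P_r(x_j)-L^{-2}]$ to (11). Writing $G_r=G[\xi_r]$ and using (9), we find

$$
G_r=\frac g2(\mu_r^2-\nu^2)+\frac g{2L}(\nu-\mu_r\coth\eta)+\frac{1-g}2\sum_j\xi_r'(x_j), \tag{13}
$$

$$
\partial_jG_r=\big[g\mu_r+O(\bar\sigma)\big]P_r'(x_j). \tag{14}
$$

### 2.2 Local law

The next proof adapts the loop-equation argument of Bourgade, Mody and Pain [16] to an arbitrary state.

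**Lemma 5.** For $r\ge1$,

$$
X_r:=\big\langle(\mu_r-1)^2(\mu_r+1)\big\rangle\le C\left(\frac{\mathcal K}r+\frac1{r^2}+\frac{\mathcal K+1}L\right).
$$

*Proof.* Apply (12) with $\zeta=\xi_r$ and $\phi=\mu_r-1$. By Cauchy–Schwarz and (10), the left side is at most $2\sqrt{\sigma\mathcal KX_r}$ in absolute value. On the right side, $|\sum_j\xi_r(x_j)\partial_j\phi|\le\sigma^2\mu_r$, and (13) gives

$$
\phi\,G_r=\frac g2\phi^2(\mu_r+1)+O\big(|\phi|\,|\nu-1|+\bar\sigma|\phi|(1+\mu_r)\big).
$$

Cauchy–Schwarz and Young's inequality now give

$$
X_r\le C\big[\sigma\mathcal K+\langle(\nu-1)^2\rangle+\bar\sigma^2\langle1+\mu_r\rangle\big].
$$

Finally $\langle\mu_r\rangle\le1+X_r^{1/3}$ and $\bar\sigma\le3$. The term $\bar\sigma^2X_r^{1/3}$ can thus be absorbed on the left at a cost $C\bar\sigma^2$. ∎

### 2.3 The tunneling term

**Lemma 6.** $|T(\Psi)|\le C(1+\mathcal K)$, uniformly in $N$.

*Proof.* By Cauchy–Schwarz it suffices to bound the density at the contact, $\mathcal B=\sum\int\Psi(0\cup X;Y)^2$, in each wire. Take $\zeta(x)=(1-x)_+^2$ and $\phi=1$. Now (12) has a boundary term, and it reads

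$$
\tfrac12\mathcal B=-\langle G[\zeta]\rangle-\sum_j\int\zeta(x_j)\,\Psi A_j\Psi .
$$

A pair $x_i<x_j$ contributes to (11) only if $x_i\le1$. In that case $\zeta(x_j)\sin\theta_j\ge\zeta(x_j)\sin\theta_i$ and $\cos\theta_i-\cos\theta_j\ge c(\theta_j^2-\theta_i^2)$. Its contribution is therefore at least

$$
-C\,\frac{x_i[\zeta(x_i)-\zeta(x_j)]}{x_j^2-x_i^2}\ \ge\ -\frac{C}{1+x_j^2}\ \ge\ -CP_1(x_i)P_1(x_j).
$$

Hence $\mathcal B\le C\langle\mu_1^2+\mu_1\rangle+C\mathcal K$, and Lemma 5 completes the proof. ∎

## 3 Compressibility in the presence of the contact

We need the ground state energy in a potential of height $1/r$ and width $r$, with an error small compared with $1/r$. This is far smaller than the unknown energy of the contact, so comparing with the uncoupled wires is not enough. We use a virial identity instead, in which the energy of the contact is multiplied by $1/r$.

**Proposition 7.** For every $\delta>0$ there are $\tau_1,r_1>0$ with the following property. For $\tau\le\tau_1$, $r_1\le r\le L/r_1$ and $|v|\le2g^2$,

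$$
v\,(m_r^+-m_r^-)+\frac{g^2}8\sum_{j=1}^N\xi_r(x_j)^2\ \le\ H-E+\frac1r\left(\frac{v^2}{g^2}+\frac{g^2}4+\delta\right) \tag{15}
$$

as quadratic forms. The sum runs over both wires.

*Proof.* It suffices to work along a sequence on which $\tau\to0$, $r\to\infty$ and $L/r\to\infty$. We allow $q$ and $v$ to vary along it, so all errors are uniform in these parameters.

Let $H_v$ be $H$ minus the left side of (15). Thus the wire $\pm$ carries the potential

$$V=\mp v\,(P_r-1/L)-\frac{g^2}8\xi_r^2.$$

Let $E_v$ be the lowest eigenvalue of $H_v$, and $\Psi$ a corresponding normalized eigenvector.

*Step 1: small energy.* Lemma 5 and (10) give, in any state,

$$|\langle m_r\rangle|\le C\sqrt{(\mathcal K+1)/r},\qquad \Big\langle\sum\xi_r^2\Big\rangle\le C(\mathcal K+1)/r.$$

With Lemma 6 this shows $H_v=\mathcal K+o(1)(1+\mathcal K)$. Since $\min\mathcal K\le c_N/4\to0$, we get $\mathcal K(\Psi)\to0$. Lemma 5 then yields

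$$
X_r=o(1/r),\qquad X_u\le C\bar\sigma_u\quad\text{for all }u\ge1. \tag{16}
$$

*Step 2: mean density.* In one wire let $\varpi=r^{-1}\langle\sum_j\delta_{x_j/r}\rangle$. By (7) and (16), for every $a>0$,

$$
\int\frac{2a}{a^2+y^2}\,d\varpi(y)=\langle\mu_{ar}\rangle+O(r/L)\to1.
$$

The functions $(1+y^2)/(a^2+y^2)$ span a dense subspace of $C([0,\infty])$. Hence $d\varpi/(1+y^2)$ converges weakly on $[0,\infty]$ to $dy/[\pi(1+y^2)]$.

Define

$$
\Xi_r(x)=\int_r^\infty\xi_u(x)\,du=2\arctan\frac{\sin\theta}{e^{\eta}-\cos\theta}\in[0,\pi].
$$

At $x=ry$, the functions $rP_r$, $r\xi_r$ and $\Xi_r$ converge locally uniformly to $2/(1+y^2)$, $2y/(1+y^2)$ and $2\arctan y$. By (9) the first two converge with their derivatives. By (7), (9) and (10), each of $r^2\xi_r'$, $r^2\xi_r^2$ and $r^2\Xi_rP_r'$ is bounded by $C/(1+y^2)$. Integrating the limits against $dy/\pi$ gives

$$
r\Big\langle\sum\xi_r'\Big\rangle\to0,\qquad r\Big\langle\sum\xi_r^2\Big\rangle\to1,\qquad r\Big\langle\sum\Xi_rP_r'\Big\rangle\to-1. \tag{17}
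$$

Now write $\mu_r^2-\nu^2=2m_r+(\mu_r-1)^2-(\nu-1)^2$ in (13). By (16) and (17),

$$
\langle G_r\rangle=g\langle m_r\rangle-\frac g{2r}+o(1/r). \tag{18}
$$

*Step 3: virial identity.* Fix $u\ge r$ and let $\chi_s$ be the flow of $\xi_u$. It fixes both ends of the wire. Move the particles of one wire by the unitary map

$$(U_s\Psi)(\chi_sX;Y)=\Psi(X;Y)\prod_j\chi_s'(x_j)^{-1/2}.$$

This map preserves the core and commutes with $Q$. It gives $T(U_s\Psi)=\chi_s'(0)^{-1/2}\,T(\Psi)$. The part of $\mathcal D(U_s\Psi)$ belonging to that wire equals

$$
\frac12\sum_j\big\|\chi_s'(x_j)^{-1}(A_j-\partial_jG^s)\Psi\big\|^2,\qquad G^s=\log\frac{\Phi_n\circ\chi_s}{\Phi_n}+\frac12\sum_j\log\chi_s'(x_j).
$$

The flow is smooth in the variable $\cos\theta$, so $G^s$ is smooth up to the boundary. Also $G^0=0$, and $\partial_sG^s=G_u$ at $s=0$. Since $\Psi$ minimizes $H_v$,

$$
0=-\sum_j\int\xi_u'(x_j)(A_j\Psi)^2-\sum_j\int\partial_jG_u\,\Psi A_j\Psi+\frac\tau2\,\xi_u'(0)\,T(\Psi)+\Big\langle\sum\xi_uV'\Big\rangle. \tag{19}
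$$

The first and third terms are $O(\sigma_u\bar\sigma_u(\mathcal K+\tau))$, by (10) and Lemma 6.

In the second term replace $\partial_jG_u$ by $gP_u'(x_j)$. We have $\sum_jP_u'(x_j)^2\le\sigma_u^2\bar\sigma_u\mu_u$. By (14) and (16), the error is at most

$$
C\sqrt{\mathcal K}\,\big[\sigma_u^2\bar\sigma_u(X_u+\bar\sigma_u^2\langle\mu_u\rangle)\big]^{1/2}\le C\sigma_u\bar\sigma_u\sqrt{\mathcal K}.
$$

By (12) and $P_u'=\partial_u\xi_u$, what remains of the second term is $g\,\partial_u\langle G_u\rangle$. Thus

$$
g\,\partial_u\langle G_u\rangle+\Big\langle\sum\xi_uV'\Big\rangle=o(1)\,\sigma_u\bar\sigma_u ,
$$

uniformly in $u\ge r$. Integrate over $u\in[r,\infty)$, using (8) and $G_\infty=0$. The term $\xi_r^2$ in $V$ contributes $O(r^{-2})$, so (17) gives

$$
g\langle G_r\rangle=\Big\langle\sum\Xi_rV'\Big\rangle+o(1/r)=\pm\frac vr+o(1/r).
$$

*Step 4: conclusion.* Comparing with (18), we obtain

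$$\langle m_r^+-m_r^-\rangle=\frac{2v}{g^2r}+o(1/r).$$

The Feynman–Hellmann formula gives $E_v=E_{v=0}-v^2/(g^2r)+o(1/r)$. Evaluating $H\ge E$ in the ground state of $H_{v=0}$ and using (17) gives $E_{v=0}\ge E-g^2/(4r)+o(1/r)$. Together these prove (15). ∎

## 4 The charge in imaginary time

Both estimates of this section use Davies' method of exponential weights [17].

### 4.1 Short times

**Lemma 8.** There is $c_0>0$ with the following property. Let $R\ge1$ and $\tau R\le c_0$. For disjoint intervals $(s_i,t_i)$, $1\le i\le m$, of length at most $R$, and for $p\ge1$,

$$
\mathbb E\prod_{i=1}^m|Q(t_i)-Q(s_i)|^p\le(C_p\tau R)^m .
$$

*Proof.* The symmetric part of $e^{\lambda Q}He^{-\lambda Q}$ is $\mathcal K-\tau\cosh\lambda\;T$. If $\tau\cosh\lambda$ is small, Lemma 6 bounds this below by $\min\mathcal K-C\tau\cosh\lambda$. Also $E\le\min\mathcal K$, because $T$ vanishes on states of definite charge. Hence

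$$
\|e^{\pm\lambda Q}e^{-t(H-E)}e^{\mp\lambda Q}\|\le e^{Ct\tau\cosh\lambda}.
$$

Choose $e^\lambda=ec_0/(\tau R)$, so that $\lambda\ge1$. For every choice of signs we get

$$\mathbb E\prod_ie^{\pm\lambda(Q(t_i)-Q(s_i))}\le C^m.$$

The increments are integers, and every integer $d$ satisfies $|d|^p\le C_pe^{-\lambda}(e^{\lambda d}+e^{-\lambda d})$. ∎

### 4.2 Gaussian domination

Given $r_0$, call a continuous function $\rho:\mathbb R\to[r_0,L/r_0]$ a *profile* if

- $\log\rho$ is piecewise linear and $|\dot\rho|\le2g$;
- $\rho$ equals its maximum outside a specified bounded open interval $J$.

A finite family of profiles is *nested* if any two of them either have disjoint intervals, or can be labelled $\rho,\rho'$ so that $J\subset J'$ and $\rho'$ takes a constant value $\ge\max\rho$ on $J$.

The next bound plays the role of Gaussian domination in classical spin systems [18].

**Proposition 9.** For every $\delta>0$ there are $\tau_1>0$ and $r_0\ge2$ with the following property. For $\tau\le\tau_1$, every nested family $(\rho_\alpha)$ and all signs $s_\alpha=\pm1$,

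$$
\log\mathbb E\exp\Big(2g\sum_\alpha s_\alpha\int Q(t)\,d\log\rho_\alpha(t)\Big)\le\sum_\alpha\int_{J_\alpha}\frac{\dot\rho_\alpha^2+g^2+\delta}{4\rho_\alpha}\,dt. \tag{20}
$$

*Proof.* Let $\ell_r(x)=-\log(1-2e^{-\eta}\cos\theta+e^{-2\eta})$. Then

$$\ell_r'=-\xi_r,\qquad\partial_r\ell_r=-(P_r-1/L).$$

Put $r_\alpha=-L\log(1-\rho_\alpha/L)$ and $\bar r_\alpha=\max r_\alpha$. With this choice $\ell_{r_\alpha}(0)=2\log(L/\rho_\alpha)$. Moreover $\rho_\alpha\le r_\alpha\le2\rho_\alpha$ and $\dot r_\alpha=\dot\rho_\alpha(1+O(1/r_0))$. Define

$$
\varphi(t,x)=\frac g2\sum_\alpha s_\alpha\big[\ell_{\bar r_\alpha}(x)-\ell_{r_\alpha(t)}(x)\big],\qquad \Theta(t)=\sum_\pm\pm\sum_{j\in\text{wire}\,\pm}\big[\varphi(t,x_j)-\varphi(t,0)\big].
$$

Both vanish outside some time interval $[t_0,t_1]$. The exponent in (20) is $\int\lambda Q\,dt$, where $\lambda(t)=2\partial_t\varphi(t,0)$ is a step function.

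Let $\psi_t$ solve $\dot\psi=-(H-E-\lambda Q)\psi$ with $\psi_{t_0}=\Psi_0$. By the Trotter formula,

$$\mathbb E\,e^{\int\lambda Q\,dt}=(\Psi_0,\psi_{t_1})\le\|\psi_{t_1}\|.$$

A particle at the contact contributes nothing to $\Theta$, so conjugation by $e^\Theta$ leaves $T$ unchanged. For $\phi_t=e^{\Theta(t)}\psi_t$ we therefore have

$$
\frac12\frac d{dt}\|\phi\|^2=\Big(\phi,\big[\lambda Q+\dot\Theta+\tfrac12|\nabla\Theta|^2-(H-E)\big]\phi\Big). \tag{21}
$$

If $t$ lies in no $J_\alpha$, the right side is nonpositive. Otherwise the intervals containing $t$ form a chain. Let $\alpha$ be its innermost member. No other profile varies near $t$. Since $n_+-n_-=2Q$,

$$
\lambda Q+\dot\Theta=v\,(m^+_{r_\alpha}-m^-_{r_\alpha}),\qquad v=\tfrac g2s_\alpha\dot r_\alpha .
$$

The function $\xi_r(x)$ decreases in $r$, and along the chain the ranges $[r_{\alpha'}(t),\bar r_{\alpha'}]$ do not overlap. Hence

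$$
|\partial_x\varphi|\le\frac g2\sum_{\alpha'}(\xi_{r_{\alpha'}}-\xi_{\bar r_{\alpha'}})\le\frac g2\,\xi_{r_\alpha}.
$$

Apply Proposition 7 with $\delta/8$, and take $r_0\ge2r_1$ large enough. The right side of (21) is then at most $\|\phi\|^2(\dot\rho_\alpha^2+g^2+\delta)/(4\rho_\alpha)$. Integrating in time proves (20). ∎

## 5 Multiscale analysis for β > 2

From now on $g>1$. Proposition 9 shows that a unit step of the charge which remains visible over a ratio $M$ of time scales has probability at most about $M^{-g}$. It has only about $M$ possible locations. This is the competition behind the results on $1/r^2$ chains, and our blocks follow the scheme of [12, 14]. We have no independence between blocks, so we estimate entire trees of events at once.

Fix $a\in(0,g-1)$ and then $\kappa\in(0,1/10)$ with $g(1-8\kappa)\ge1+a$. Take $r_0$ and $\tau_1$ from Proposition 9 with $\delta=\kappa$. For a large integer $k_0$ set

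$$
R_0=r_0,\qquad M_k=2^{k+k_0},\qquad R_{k+1}=M_kR_k,
$$

$$
\delta_0=\kappa/2,\qquad\delta_{k+1}=\delta_k+6M_k^{-\kappa/2}.
$$

We take $k_0$ so large that $\delta_k\le\kappa$ and $3\le\lceil M_k^{1-\kappa}\rceil\le M_k/4$ for all $k$. Let $k_*$ be the largest $k$ with $2gR_k\le L/r_0$. Only levels $k\le k_*$ are used.

### 5.1 Good and bad bonds

The *block* $i$ of level $k$ is $[iR_k,(i+1)R_k]$, and $\bar Q_k(i)$ is the time average of $Q$ over it. The *bond* $i$ joins the blocks $i-1$ and $i$. Its interval is $((i-1)R_k,(i+1)R_k)$, and we put

$$D_k(i)=\bar Q_k(i)-\bar Q_k(i-1).$$

A bond of level $0$ with interval $J$ is *bad* if $\int_J|Q(t)-Q(\inf J)|\,dt>\delta_0R_0$.

Next consider a bond of level $k+1$, translated so that its center is $0$. Write $M=M_k$ and $w=\lceil M^{1-\kappa}\rceil$. Its *children* are the level $k$ bonds $i$ with $|i|<M$. It is *bad* if one of the following holds.

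- **(B)** Two children with $|i-i'|\ge2$ are bad.
- **(J)** For some child $i$ and some sign $s$, $\ sD_k(i)>M^{\kappa/2}$.
- **(S)** Some child $i$ with $|i|\le M-w$ is bad, and for some sign $s$,
$$s\,[\bar Q_k(i+j)-\bar Q_k(i-j-1)]\ge1-2\kappa\qquad\text{for all }1\le j<w.$$

A bond that is not bad is *good*.

**Lemma 10.** Every good bond of level $k$ has a *value* $n\in L+\mathbb Z$ such that the averages over both its blocks are within $\delta_k$ of $n$. If a bond and its child $i$ are good and $|i|\le M/2+1$, they have the same value.

*Proof.* At level $0$ the value is $Q(\inf J)$. Assume the first claim at level $k$. Adjacent good bonds share a block, so they have equal values.

Consider a good bond of level $k+1$. If all its children are good, both claims follow. Otherwise let $i$ be its leftmost bad child. As (B) fails, all children other than $i$ and $i+1$ are good. There are two cases.

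If $|i|\le M-w$, the children to the left of $i$ have a common value, and so do those to the right of $i+1$. The two values agree, since otherwise (S) would hold. Call this value $n$, and call the block $i$ exceptional.

If $|i|>M-w$, let $n$ be the common value on the long side. Call exceptional the block $i$ and all blocks on the short side. There are at most $w$ of them.

In both cases the other blocks have averages within $\delta_k$ of $n$. As (J) fails, the exceptional ones have averages within $3\delta_k+2M^{\kappa/2}\le3M^{\kappa/2}$ of $n$. The two averages at level $k+1$ are thus within

$$\delta_k+3M^{\kappa/2}w/M\le\delta_{k+1}$$

of $n$. Finally, a child in the stated central range has at least one block that is not exceptional. If it is good, its value is therefore $n$. ∎

### 5.2 Probability of bad bonds

Put $\zeta_k=M_k^{-a-3}(R_0/R_k)^a$.

**Proposition 11.** If $k_0$ is large and then $\tau$ is small, both independently of $N$ and $q$, the following holds. Any $m$ bonds of level $k\le k_*$ with disjoint intervals are all bad with probability at most $\zeta_k^m$. Moreover $\mathbb E\,e^{|D_k(i)|}\le C$ for all $k\le k_*$ and all $i$.

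*Proof.* We first attach a profile to the inequalities in (J) and (S). Write $R=R_k$ and $y=|t/R-i|$.

For (J), take $\rho=gR\,2^{\min(y,1)}$, with interval $\{y<1\}$. Then

$$2g\int Q\,d\log\rho=2g\log2\;D_k(i),$$

and the corresponding term on the right of (20) is bounded. Since $2g\log2\ge1$, this proves the last assertion. On the event in (J), the term in the exponent of (20) exceeds $M^{\kappa/2}$.

For (S), let $\log\rho$ interpolate linearly between the values $\rho=gR\max(y,1)$ at $y=0,1,\dots,w$, and let it be constant beyond. The interval is $\{y<w\}$. On the event in (S),

$$
2gs\int Q\,d\log\rho=2gs\sum_{j=1}^{w-1}\log\frac{j+1}j\,\big[\bar Q_k(i+j)-\bar Q_k(i-j-1)\big]\ge2g(1-2\kappa)\log w.
$$

For $j\le y\le j+1$ with $j\ge1$, we have $\rho\ge gRj$ and $|\dot\rho|\le g(1+1/j)$. The corresponding term on the right of (20) is thus at most

$$
C+2\sum_{j=1}^{w-1}\frac{g^2(1+1/j)^2+g^2+\kappa}{4gj}\le g(1+\kappa)\log w+C.
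$$

Now expand a bad bond into a tree, by choosing at each vertex a reason why it is bad. A vertex of type (B) has two descendants, and one of type (S) has one. Vertices of type (J) and of level $0$ are leaves. We record all positions and signs. From $m$ bad bonds we obtain a forest.

Fix such a forest. Its profiles form a nested family. Indeed, two vertices that are not ancestor and descendant have disjoint intervals. A vertex below an (S) vertex lies in the interval of the bad child, where the profile of that (S) vertex equals $gR_k$. All profiles attached to vertices of level at most $k$ are bounded by $gR_k$.

By Proposition 9 and Markov's inequality, the probability that the forest occurs is at most a product over its vertices. A vertex of level $k+1$ contributes

$$
Ce^{-M_k^{\kappa/2}}\ \text{ if it has type (J)},\qquad CM_k^{-g(1-5\kappa)(1-\kappa)}\ \text{ if it has type (S)},
$$

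and all other vertices contribute $1$.

On the other hand, the leaves of level $0$ have disjoint intervals. If there are $l$ of them, Markov's inequality and Lemma 8 bound the same probability by $z^l$, where $z=C\tau R_0/\delta_0$.

We take the geometric mean of the two bounds, with weights $1-\kappa$ and $\kappa$. The result is again a product over vertices. Summing over forests gives $Z_k^m$, where $Z_k$ is the sum over trees with a given root of level $k$.

Our choice of $\kappa$ ensures $g(1-5\kappa)(1-\kappa)^2\ge1+a+\kappa$. Counting the positions and signs at the root, we get $Z_0=z^\kappa$ and

$$
Z_{k+1}\le4M_k^2Z_k^2+CM_k^{-a-\kappa}Z_k+CM_ke^{-M_k^{\kappa/2}/2}, \tag{22}
$$

with $C$ independent of $k$ and $k_0$.

Note that $\zeta_{k+1}=2^{-a-3}M_k^{-a}\zeta_k$ and $\log(1/\zeta_{k+1})\le C(\log M_k)^2$. If $k_0$ is large and $Z_k\le\zeta_k$, each term of (22) is therefore at most $\zeta_{k+1}/3$. For small $\tau$ we have $Z_0\le\zeta_0$, and induction finishes the proof. ∎

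## 6 Proofs of the main results

### 6.1 Transferred charge

*Proof of Theorem 1.* Take $a=g-1-\varepsilon/2$ in Section 5. If $N^g\le\tau^{-1/2}$, then (5) follows from Lemma 8. We may thus assume $N^g>\tau^{-1/2}$, so that $N$ is large.

Let $k_1$ be the largest $k\le k_*$ with $R_k\le\tau^{-1/2}$. For a time $t$, consider the level $k$ bond whose center is nearest to $t$. Let $V_k(t)$ be the average over its right block, rounded to the nearest point of $L+\mathbb Z$. If the bond is good, this is its value. We compare $Q(t)$ with $Q(0)$ in three steps.

*Small scales.* Rounding at most doubles the distance to $Q(t)$. Lemma 8 therefore gives

$$
\mathbb E|Q(t)-V_{k_1}(t)|^p\le C_p\tau^{1/2}. \tag{23}
$$

*Intermediate scales.* By Lemma 10, $V_k(t)=V_{k+1}(t)$ unless one of the two bonds is bad. This has probability at most $2\zeta_k$. The difference is always bounded by $1+\sum_i|D_k(i)|$, summed over the children of the larger bond. By Proposition 11 and Cauchy–Schwarz,

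$$\|V_k(t)-V_{k+1}(t)\|_p\le C_pM_k\zeta_k^{1/(2p)}.$$

We have $M_k=R_k^{o(1)}$. In particular $R_{k_1}\ge\tau^{-1/3}$ if $k_1<k_*$. Summing over $k_1\le k<k_*$ gives

$$
\mathbb E|V_{k_1}(t)-V_{k_*}(t)|^p\le C_p\tau^{a/9}. \tag{24}
$$

*Largest scale.* The difference $V_{k_*}(t)-V_{k_*}(0)$ is a sum over $n\le3N^{g-\varepsilon}/R_{k_*}$ consecutive bonds. A good bond contributes zero, and a bad one at most $1+|D_{k_*}(i)|$. Since $R_{k_*}=N^{1-o(1)}$,

$$
n\zeta_{k_*}\le N^{-\varepsilon/2+o(1)}.
$$

Let $B$ be the number of bad bonds among those with even index, or among those with odd index. Proposition 11 gives $\mathbb E\binom Bm\le(n\zeta_{k_*})^m/m!$. Hence

$$\mathbb EB^{2p}\le C_p\,\mathbb E(2^B-1)\le C_p\,n\zeta_{k_*}.$$

The exponential moment bound gives $\|\max_i|D_{k_*}(i)|\|_{2p}\le C_p\log N$. By Cauchy–Schwarz,

$$
\mathbb E|V_{k_*}(t)-V_{k_*}(0)|^p\le C_pN^{-\varepsilon/5}\le C_p\tau^{\varepsilon/(10g)}. \tag{25}
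$$

Combining (23) and (24), at times $0$ and $t$, with (25) proves (5). ∎

### 6.2 Conductance and level splitting

*Proof of Corollary 2.* The spectral theorem and Theorem 1 give

$$
2\int(1-e^{-\omega t})\,S(d\omega)=\mathbb E(Q(t)-Q(0))^2\le C\tau^c. \tag{26}
$$

The quantity in (a) equals $2\int(1-\cos\omega t)\,S(d\omega)$. Part (a) follows from $1-\cos y\le4(1-e^{-|y|})$.

At $t=N$, (26) gives $S([1/N,\infty))\le C$ and $\int_0^{1/N}\omega\,S(d\omega)\le C/N$. Every limit $\mathcal G$ therefore has the form $\pi\omega S_\infty(d\omega)$, with $S_\infty$ a finite measure on $(0,\infty)$. So $\mathcal G([0,\omega])\le\pi\omega S_\infty((0,\omega])=o(\omega)$, which is (b).

In case (c), $Q$ never vanishes and $\Psi_0$ is invariant under exchange of the wires. Thus $\phi=\operatorname{sgn}(Q)\Psi_0$ is a unit vector orthogonal to $\Psi_0$. For $t=N^{g-\varepsilon}$ and small $\tau$,

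$$
(\phi,e^{-t(H-E)}\phi)\ge1-2\,\mathbb P(Q(t)\ne Q(0))\ge\tfrac12 .
$$

The gap is therefore at most $(\log2)/t$. ∎

### 6.3 Counting statistics

*Proof of Theorem 3.* Write $E(q)$ for the ground state energy and $\bar n(q)=\langle Q\rangle$. The function $F(q)=c_Nq^2-E(q)$ is convex, with $F'=2c_N\bar n$. So $\bar n$ is nondecreasing. Lemma 6 gives $\mathcal K(\Psi_0)\le C$, hence $|\bar n(q)|\le C\sqrt N$ on our window.

Take $t=N^{g-\varepsilon/2}$ and $h=1/(2c_Nt)\le CN^{1-g+\varepsilon/2}$. The Trotter formula gives

$$
\mathbb E\exp\Big(\pm2c_Nh\int_0^tQ\Big)\le e^{t[F(q\pm h)-F(q)]}.
$$

By convexity, the variable $Y=t^{-1}\int_0^tQ-\bar n(q)$ therefore satisfies

$$
\mathbb E\cosh Y\le e^{\Delta(q)},\qquad\Delta(q)=\bar n(q+h)-\bar n(q-h).
$$

By monotonicity, the integral of $\Delta$ over $|q|\le\sqrt N-h$ is at most $Ch\sqrt N$. Hence $\Delta(q)\le N^{-\varepsilon/2}$ outside a set of relative measure $CN^{1-g+\varepsilon}$.

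For the remaining $q$ and for $p\ge2$,

$$\mathbb E|Y|^p\le C_p\,\mathbb E(\cosh Y-1)\le C_pN^{-\varepsilon/2}.$$

Theorem 1, applied with $\varepsilon/2$, gives $\mathbb E|Q(0)-t^{-1}\int_0^tQ|^p\le C_p\tau^c$. These two bounds prove (6). ∎

## 7 Discussion and conclusion

We have shown that a weak link between two Calogero–Sutherland wires is insulating at every repulsive coupling, and that it removes the logarithmic number fluctuations for all but a vanishing fraction of the gate charges considered. At $\beta=2$ the logarithm survives. The Luttinger parameter enters the proof only through the compressibility and the mass of the particles, which produce the two terms $\dot\rho^2$ and $g^2$ in (20).

The inverse-square form of the interaction is used only to prove Lemma 6 and Proposition 7. The rest of the argument would apply to other wires for which these two static estimates could be established.

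Three parts of the Kane–Fisher picture remain unproved here. For $\beta<2$ a weak link should become transparent. For $\beta>2$ a contact with weak backscattering should also be insulating. Finally, the exponent $\beta/2$ in Theorem 1 and Corollary 2(c) should be optimal. The first and last of these need a lower bound on the probability of a lasting transfer of charge, which Gaussian domination does not provide.

## A The noninteracting case

We prove Proposition 4. At $g=1$ the ground state fills the lowest $N$ levels of a one-particle operator. This operator is $-\frac12\partial^2\mp c_Nq$ on the two Neumann wires, plus a rank two tunneling term. Let $\epsilon_k$ and $\phi_k$ be its eigenvalues and real eigenfunctions, and put $u_k=(\phi_k(0_+),\phi_k(0_-))\in\mathbb R^2$. Since $c_Nq\to0$, interlacing gives $\epsilon_N\to1/2$.

Only the tunneling term fails to commute with the projection $\mathbf 1_+$ on one wire. Therefore

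$$
\operatorname{Var}Q=\sum_{k\le N<l}(\phi_k,\mathbf 1_+\phi_l)^2=\tau^2\sum_{k\le N<l}\frac{\det(u_k,u_l)^2}{(\epsilon_l-\epsilon_k)^2}. \tag{27}
$$

The Green function of an isolated wire at the contact is $-2\cot(\pi Lk_\pm)/k_\pm$, where $k_\pm=\sqrt{2(z\pm c_Nq)}$. Take $z=\epsilon_N+\omega z'$ with $\operatorname{Im}z'>0$ fixed, and let $\omega\to0$ with $N\omega\to\infty$. This Green function then tends to $2i$. With $\sigma_x$ the Pauli matrix, the resolvent identity gives

$$
\sum_k\frac{u_ku_k^{\mathsf T}}{\epsilon_k-z}\longrightarrow\Big(-\frac i2-\tau\sigma_x\Big)^{-1}.
$$

The imaginary part of the limit is $\pi b$ times the identity, with $b=2/[\pi(1+4\tau^2)]$. By Stieltjes inversion, $\omega^{-1}\sum u_ku_k^{\mathsf T}$ tends to $b$ times the identity, when the sum runs over the levels in either window $\epsilon_N\pm(\omega,2\omega)$.

The sum of $\det(u_k,u_l)^2$ over this pair of windows is thus $(2b^2+o(1))\omega^2$, and the denominators in (27) are at most $16\omega^2$. So there is $C_\tau\ge1$ such that every dyadic $\omega\in[C_\tau/N,1/C_\tau]$ contributes at least $\tau^2b^2/9$ to (27), for large $N$ and uniformly in $q$. The number of such $\omega$ is of order $\log N$.

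In $\mathbb E(Q(N)-Q(0))^2$ the same terms appear multiplied by $2(1-e^{-N(\epsilon_l-\epsilon_k)})\ge1$. This proves both claims. ∎
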